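# Intractability of Geodesics and Generalized Fréchet Means on Ultrametric Tree Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rooted equidistant trees form a polyhedral cone in the space of distance matrices, and the Euclidean norm induces a path metric on this cone. Generalized Fréchet means for this metric are consistent and have been proposed as summaries of gene trees. We prove that, unless P = NP, they cannot be computed in time polynomial in the number of leaves. The distance between two trees is NP-hard to approximate within a universal constant factor. For samples of four trees, it is NP-hard to find even the topology of an approximate mean, and this remains true when the algorithm may choose any convex loss. The hardness of distances extends to unrooted tree metrics. Among the path metrics induced by $\ell^p$ norms, the cases $p=1$ and $p=\infty$ have closed forms, and every rational $p$ in between is NP-hard. On the positive side, the largest ratio of intrinsic to Euclidean distance on $n$ leaves has exact order $\sqrt{\log n}$, and geodesics can be approximated within this factor. The reduction couples four-leaf trees, each having two geodesics, through leaves whose optimal motion obeys a refraction law.

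## 1. Introduction

A rooted equidistant tree with $n$ labelled leaves is determined by its $N=\binom n2$ leaf-to-leaf distances. The resulting vectors are the ultrametrics, and they form a non-convex cone $\mathcal T_n\subset\mathbb R^N$. Let $\rho(x,y)$ be the least Euclidean length of a path from $x$ to $y$ inside $\mathcal T_n$. This is the intrinsic form of the least-squares comparison of distance matrices. Given a convex loss $\phi$, the $\phi$-mean of a probability measure $\mu$ on $\mathcal T_n$ is
$$
\mathfrak m^\phi_\mu:=\operatorname*{arg\,min}_{w\in\mathcal T_n}\int\phi(\rho(w,x))\,\mu(\mathrm dx).
$$

Aveni, Bladt and Mukherjee (2024) proved strong laws for $\phi$-means, including one that is uniform in the loss, and applied these means to gene trees after restricting eight taxa to four. For general $n$, they propose to compute $\rho$ by searching over sequences of cells and solving a convex problem for each sequence, and they describe this computation as efficient. Whether their summaries can be used with many taxa depends on how the computation scales with $n$.

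There are reasons to expect a polynomial-time algorithm. The cells of $\mathcal T_n$ are flat, and they are arranged like those of the Billera–Holmes–Vogtmann (BHV) space, where such an algorithm exists. Moreover, if one loss proved difficult, the statistician could use another.

We show that no such algorithm exists unless P = NP, whichever loss is used. Theorem 3.1 states that $\rho$ is NP-hard to approximate within a constant factor. Theorem 3.2 gives the corresponding statement for the topology of a $\phi$-mean, simultaneously for all convex losses and for the Chebyshev centre. Theorem 3.3 determines the worst-case gap between $\rho$ and the Euclidean distance, and provides an approximation algorithm. Theorems 6.1 and 6.2 treat other norms and unrooted trees.

The reduction starts from a pair of four-leaf trees joined by exactly two geodesics. We place a copy of this pair at each vertex of a graph, so that each vertex makes a binary choice. For each edge, two additional leaves must travel from one copy to the other. Their optimal cost can be computed exactly (Lemma 4.1), and it is smaller when the two choices differ. A shortest path between the resulting large trees therefore finds a nearly maximum cut.

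Section 2 sets up notation, and Section 3 states the main theorems and the four-leaf example. Section 4 contains the reduction. Section 5 compares intrinsic and ambient distances, Section 6 treats other geometries, and Section 7 lists open problems.

### 1.1. Literature Review

The tree space of Billera, Holmes and Vogtmann (2001) is CAT(0). Its geodesics are computable in polynomial time (Owen and Provan, 2011), and this underlies the algorithms for means and medians of Bačák (2014) and Miller, Owen and Provan (2015). Ardila and Klivans (2006) identified its cell structure with that of the space of ultrametrics. The two metrics differ, because BHV space takes edge lengths as orthonormal coordinates.

Gavryushkin and Drummond (2016) introduced two further metrics on equidistant trees. Their $\tau$-space has polynomial-time geodesics, while they left the complexity of their $t$-space open. Among distances defined by tree rearrangements, the nearest neighbour interchange distance is NP-hard (DasGupta et al., 1997), whereas its ranked version is polynomial (Collienne and Gavryushkin, 2021).

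Comparing trees by norms of their pairwise distances or ancestral depths is common practice (Steel and Penny, 1993; Cardona et al., 2013; Kendall and Colijn, 2016). These ambient distances are easy to evaluate, but their straight segments generally leave the set of trees. Lin et al. (2017) study the embedding of tree space in $\mathbb R^N$ and its tropical convexity. The path used in Section 5 is the tropical segment of Develin and Sturmfels (2004). We do not claim as new the observation that the induced Euclidean geometry fails to be CAT(0).

Two kinds of earlier hardness results are related to ours. Fitting a tree to an arbitrary dissimilarity matrix is NP-hard (Křivánek and Morávek, 1986; Day, 1987). In our problem, every input is already a tree. Shortest paths among polyhedral obstacles in $\mathbb R^3$ are NP-hard to compute exactly (Canny and Reif, 1987), although they admit an approximation scheme (Papadimitriou, 1985). There the instance is encoded in the obstacles. Here the space depends only on $n$, so the instance must be encoded in the two endpoints. We know of no earlier hardness result for $\rho$ or its means.

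## 2. Generalized Fréchet Means on Tree Space

It is convenient to allow negative entries. Put
$$
\mathcal U_n:=\{z\in\mathbb R^N: z_{ij}\le\max(z_{ik},z_{jk})\text{ for all distinct }i,j,k\},\qquad \mathcal T_n:=\mathcal U_n\cap\mathbb R_+^N .
$$
Let $\widetilde{\mathcal T}_n$ be the slice of $\mathcal T_n$ where the entries sum to one. For $z\in\mathcal U_n$, the inequality $z_{ij}<z_{jk}$ forces $z_{ik}=z_{jk}$. The *topology* of $z$ is its family of clusters. It determines which of the inequalities $z_{ij}<z_{jk}$ hold.

Paths are absolutely continuous and, unless stated otherwise, parametrized by $[0,1]$. The energy of a path is
$$
\mathcal E(z):=\sum_{i<j}\int_0^1\dot z_{ij}(t)^2\,\mathrm dt .
$$
The least energy of a path from $x$ to $y$ in $\mathcal U_n$ is $\rho(x,y)^2$. It is attained exactly by the constant-speed shortest paths, which we call geodesics.

We use three elementary properties.

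**(P1)** The set $\mathcal U_n$ is closed under coordinatewise maxima, and under applying one non-decreasing function to all coordinates. Truncating a path to an interval containing all entries of its endpoints does not increase its length. Hence the path metrics of $\mathcal U_n$ and $\mathcal T_n$ agree on $\mathcal T_n$.

**(P2)** The set $\mathcal U_n$ is the orthogonal product of the line $\mathbb R\mathbf 1$ and its zero-sum slice. Write $\bar z$ for the average entry of $z$, and put $z^\circ:=z-\bar z\mathbf 1$ and $\rho_0(x,y):=\rho(x^\circ,y^\circ)$. Then
$$
\rho(x,y)^2=\rho_0(x,y)^2+N(\bar x-\bar y)^2 .
$$

**(P3)** Let $Z$ satisfy the ultrametric inequality on a finite set of *sites*, with the convention $Z_{\alpha\alpha}=-\infty$. Give each leaf $u$ a site $\alpha_u$ and a height $h_u\in\mathbb R$. Then
$$
z_{uv}:=\max\{h_u,h_v,Z_{\alpha_u\alpha_v}\}\tag{1}
$$
satisfies the ultrametric inequality.

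Let $\Phi$ be the set of convex increasing bijections of $\mathbb R_+$. To compare different losses, we express their objectives in units of distance.

**Definition 2.1.** For a finitely supported probability measure $\mu$ on $\mathcal T_n$ and $\phi\in\Phi$, set
$$
r_\phi(w):=\phi^{-1}\Big(\int\phi(\rho(w,x))\,\mu(\mathrm dx)\Big),\qquad r_\infty(w):=\max_{x\in\operatorname{supp}\mu}\rho(w,x).
$$
For $\phi\in\Phi\cup\{\infty\}$, a tree $w\in\mathcal T_n$ is an *$\varepsilon$-approximate $\phi$-mean* if $r_\phi(w)\le(1+\varepsilon)\min r_\phi$.

When $\varepsilon=0$, this gives the $\phi$-means and, for $\phi=\infty$, the Chebyshev centres.

## 3. Main Results

Throughout, $n$ is part of the input.

**Theorem 3.1.** *There is a constant $\varepsilon>0$ such that it is NP-hard to compute $\rho(x,y)$ within a factor $1+\varepsilon$. This holds even for $x,y\in\mathcal T_n$ whose entries are integers bounded by a universal constant. The same inapproximability holds for rational points of $\widetilde{\mathcal T}_n$ with its own path metric.*

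For means, we let the algorithm choose the loss, and we do not ask it for branch lengths.

**Theorem 3.2.** *There is a constant $\varepsilon>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the following problem. Given four rational points of $\mathcal T_n$, return the topology of a tree that is an $\varepsilon$-approximate $\phi$-mean of their empirical measure for at least one $\phi\in\Phi\cup\{\infty\}$. For the fixed loss $\phi(t)=t^2$, two input trees suffice.*

Thus selecting the loss from the data does not remove the difficulty. Since a four-point law is easy to sample, the same reduction also excludes polynomial-time estimators of approximate population $\phi$-means that succeed with probability $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

A slowly growing approximation factor is attainable.

**Theorem 3.3.** *Put $K_n:=\sqrt{5/2+\log n}$. Any $x,y\in\mathcal T_n$ are joined in $\mathcal T_n$ by a polygonal path, computable in polynomial time, of length at most $K_n\|x-y\|_2$. In particular,*
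$$
\|x-y\|_2\le\rho(x,y)\le K_n\|x-y\|_2 .
$$
*Conversely, there is $c>0$ such that, for every $n\ge2$, some distinct $x,y\in\mathcal T_n$ satisfy $\rho(x,y)\ge c\sqrt{\log n}\,\|x-y\|_2$.*

The following example supplies the binary choice in the reduction. For $C\subset\{1,2,3,4\}$, let $f_C\in\mathcal U_4$ have entry $-1$ on pairs contained in $C$ and $0$ elsewhere.

**Proposition 3.4 (Two geodesics on four leaves).** *The points*
$$
P:=5f_{23},\qquad Q:=4(f_{12}+f_{34})
$$
*are joined in $\mathcal U_4$ by exactly two geodesics $\gamma^+$ and $\gamma^-$. They are exchanged by the relabelling $1\leftrightarrow4$, $2\leftrightarrow3$.*

*On a closed interval $I$ containing $1/2$ in its interior, $\gamma^+$ is affine and has the binary topology $(((1,2),3),4)$. The affine function $c$ that agrees with $\gamma^+_{23}-\gamma^+_{12}$ on $I$ satisfies $c(0)<0<c(1)$.*

*Proof.* The zero-sum slice of $\mathcal U_4$ is the union of the planar sectors spanned by $f_C^\circ$ and $f_{C'}^\circ$, where $C,C'$ are distinct nested or disjoint sets of size two or three. It is a Euclidean cone over the Petersen graph. We have
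$$
\|f_{12}^\circ\|^2=\tfrac56,\quad \|f_{123}^\circ\|^2=\tfrac32,\quad \langle f_{12}^\circ,f_{123}^\circ\rangle=\tfrac12,\quad \langle f_{12}^\circ,f_{34}^\circ\rangle=-\tfrac16 .
$$
Nested sets therefore span the angle $\alpha=\arccos(1/\sqrt5)$, and disjoint sets span the angle $\beta=\arccos(-1/5)>\alpha$.

The direction of $Q^\circ$ is the midpoint of the edge joining $12$ to $34$. The only two-edge routes from $23$ to an end of this edge are $(23,123,12)$ and $(23,234,34)$. Every other route has at least three edges. Hence there are exactly two shortest routes between the directions of $P^\circ$ and $Q^\circ$, each of length $2\alpha+\beta/2$. This length is less than $\pi$, because
$$
\cos(\beta/2)=\sqrt{2/5}>3/5=\cos(\pi-2\alpha).
$$
In a Euclidean cone, geodesics between nonzero points at angular distance less than $\pi$ correspond to shortest routes between their directions (Bridson and Haefliger, 1999, Proposition I.5.10). Together with (P2), this proves the first assertion.

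Let $\gamma^+$ follow the route through $123$. Unfold its three sectors into the plane and multiply lengths by $\sqrt6$. We may take
$$
f_{23}^\circ=(1,-2),\qquad f_{123}^\circ=(3,0),\qquad f_{12}^\circ=(1,2),
$$
$$
f_{12}^\circ+f_{34}^\circ=\tfrac45(1,2)+\tfrac{2\sqrt6}5(-2,1).
$$
In the basis $(f_{12}^\circ,f_{123}^\circ)$ of this plane, the endpoints have coordinates
$$
\Big(-5,\frac{10}3\Big)\qquad\text{and}\qquad\Big(\frac{16+4\sqrt6}5,-\frac{4\sqrt6}3\Big).
$$
Their midpoint is $\big((4\sqrt6-9)/10,\,(5-2\sqrt6)/3\big)$, and both coordinates are positive. Thus $\gamma^+(1/2)$ lies in the open cell with clusters $12$ and $123$. In that cell, the first coordinate equals $z_{23}-z_{12}$. Hence $c(0)=-5$ and $c(1)=(16+4\sqrt6)/5$. ∎

**Remark 1.** Take $k$ copies of this example, and set all distances between different copies equal to one large constant. The resulting trees are joined by exactly $2^k$ geodesics. For every strictly convex loss, their empirical measure therefore has $2^k$ means, all with different topologies.

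## 4. The Reduction and Proofs of Theorems 3.1 and 3.2

We first compute the cost of moving one leaf between two copies of the example. We then show that two such leaves favour opposite choices of geodesic. Finally, we assemble these pieces along a graph and pass from distances to means.

Put $E_0:=\rho(P,Q)^2$, and fix an integer $H$ larger than every entry of $\gamma^\pm(t)$ for $t\in[0,1]$. A *quartet* is a set of four sites labelled $1,2,3,4$.

### 4.1. Transport of a Single Leaf

Let $A$ and $B$ be disjoint quartets, and let $\sigma,\sigma'\in\{+,-\}$. Define a background path $Z(t)$ on $A\cup B$ that equals $\gamma^\sigma(t)$ on $A$, equals $\gamma^{\sigma'}(t)$ on $B$, and equals $H$ between $A$ and $B$.

Fix $i\in A$, $j\in B$ and a large integer $a$. A *transport from $i$ to $j$* is a path $z$ of ultrametrics on $A\cup B\cup\{s\}$ that restricts to $Z$ and satisfies
$$
z_{si}(0)=-a,\qquad z_{sj}(1)=-a .
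$$
Its *cost* is the energy of the eight coordinates involving $s$.

On $I$, the distinct values of $Z_{il}(t)$ for $l\ne i$ are affine functions
$$
u_1(t)<\dots<u_r(t)=H,\qquad u_k(t)=p_k+v_kt .
$$
Put $p_0:=-a$ and $\omega_0:=1$. For $1\le k<r$, let $\omega_k$ be the square root of the number of sites within distance $u_k$ of $i$, counting $i$ itself. Define
$$
\ell(\sigma,i):=\sum_{k=1}^r\omega_{k-1}(p_k-p_{k-1}).\tag{2}
$$
Define $\ell'(\sigma',j)$ in the same way after replacing $t$ by $1-t$. Thus $\ell$ uses the affine functions extrapolated to time $0$, and $\ell'$ uses them extrapolated to time $1$.

**Lemma 4.1.** *For all sufficiently large $a$, the least cost of a transport from $i$ to $j$ is*
$$
\big(\ell(\sigma,i)+\ell'(\sigma',j)\big)^2+\kappa(\sigma,i)+\kappa'(\sigma',j),
$$
*where $\kappa$ and $\kappa'$ depend only on $a$ and their displayed arguments.*

*The minimum is attained by a path $z_{sl}(t)=\max\{h(t),Z_{\alpha(t)l}(t)\}$. Here $h\ge-a$ is continuous and piecewise linear, and $\alpha(t)$ switches from $i$ to $j$ at a time when $h=H$.*

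*Proof.* Write $\ell,\ell'$ for the two quantities above, and set $\lambda:=\ell+\ell'=2a+O(1)$. Define speeds $\xi_0,\dots,\xi_{r-1}$ by
$$
\omega_k\xi_k:=\lambda-\sum_{m=k+1}^{r-1}(\omega_m-\omega_{m-1})v_m .\tag{3}
$$
They satisfy a form of Snell's law for moving interfaces:
$$
\omega_k(\xi_k-v_k)=\omega_{k-1}(\xi_{k-1}-v_k),\qquad 1\le k<r.\tag{4}
$$

*Step 1: a lower bound when the crossings occur in $I$.* Fix a number $-C$ below all entries of the background paths, and take $a>C$. Given a transport, let $t_1$ be the first time at which $z_{si}=-C$, and let $t_2$ be the last time at which $z_{sj}=-C$.

Whenever one of $z_{si},z_{sj}$ is less than $H$, the other equals $H$. It follows that $t_1<t_2$ and $z_{si}(t_2)=H$. Suppose for now that $t_1,t_2\in I$.

Let $\tau_k$ be the first time after $t_1$ at which $z_{si}=u_k$, and put $h_k:=u_k(\tau_k)$. Also put $\tau_0:=0$ and $h_0:=-a$. Then $\tau_1<\dots<\tau_r\le t_2$.

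Consider $l\in A$ with $Z_{il}=u_k$ on $I$. Before $\tau_k$, the ultrametric inequality forces $z_{sl}=Z_{il}$. The energy of this coordinate on $[0,\tau_k]$ is therefore $v_k^2\tau_k$ plus a constant determined by $\sigma,i,l$. Moreover, $z_{sl}(\tau_m)=h_m$ for every $m\ge k$. This holds by continuity for $m=k$, and by the ultrametric inequality for $m>k$.

By Cauchy–Schwarz, the four coordinates $z_{sl}$ with $l\in A$ have energy at least
$$
\sum_{k=1}^r\omega_{k-1}^2\frac{(h_k-h_{k-1})^2}{\tau_k-\tau_{k-1}}+\sum_{k=1}^{r-1}(\omega_k^2-\omega_{k-1}^2)v_k^2\tau_k+\kappa_0(\sigma,i).\tag{5}
$$
Apply the inequality $d^2/\tau\ge2\xi_{k-1}d-\xi_{k-1}^2\tau$ to the $k$-th fraction. The result is affine in $\tau_1,\dots,\tau_r$. For $k<r$, the coefficient of $\tau_k$ is
$$
\omega_k^2(\xi_k-v_k)^2-\omega_{k-1}^2(\xi_{k-1}-v_k)^2,
$$
which vanishes by (4). Since $v_r=0$, the coefficient of $\tau_r$ is $-\lambda^2$. By (3), the constant term is
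$$
2\sum_{k=1}^r\omega_{k-1}^2\xi_{k-1}(p_k-p_{k-1})+\kappa_0=2\lambda\ell+\kappa,
$$
where $\kappa=\kappa(\sigma,i)=O(a)$ does not depend on $\lambda$. Thus (5) is at least $2\lambda\ell-\lambda^2\tau_r+\kappa$.

Let $\tau'$ be the last time at which $z_{sj}=H$. Since $z_{sj}=H$ on $[0,\tau_r]$, we have $\tau'\ge\tau_r$. Reversing time shows that the four coordinates belonging to $B$ have energy at least $2\lambda\ell'-\lambda^2(1-\tau')+\kappa'$. The total cost is therefore at least $\lambda^2+\kappa+\kappa'$.

*Step 2: attainment.* Start from $h(0)=-a$. Move with slope $\xi_0$ until meeting the line $u_1$, then with slope $\xi_1$ until meeting $u_2$, and so on. Write the successive lines as $q_k+\xi_kt$, and denote the meeting times again by $\tau_k$.

Equation (4) gives $\omega_k(p_k-q_k)=\omega_{k-1}(p_k-q_{k-1})$. By induction,
$$
\tau_k=\frac{\sum_{m=1}^k\omega_{m-1}(p_m-p_{m-1})}{\omega_{k-1}(\xi_{k-1}-v_k)}=\frac{a+O(1)}{2a+O(1)},\qquad \tau_r=\frac\ell\lambda .
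$$
For large $a$, these times lie in $I$. They are increasing, because $u_k<u_{k+1}$ on $I$ and $\xi_k>v_{k+1}$. Before the interval $I$, the function $h$ lies below $-C$.

The time-reversed construction for $j$ reaches height $H$ at time $1-\ell'/\lambda=\ell/\lambda$. The two pieces therefore join, and they define a transport by (P3). Every inequality of Step 1 is an equality for this transport. Its cost is $\lambda^2+\kappa+\kappa'=4a^2+O(a)$.

*Step 3: localization.* Every transport has cost at least
$$
(a-C)^2\Big(\frac1{t_1}+\frac1{1-t_2}\Big).
$$
Since $t_1<t_2$, a cost of at most $4a^2+O(a)$ forces both times to tend to $1/2$ as $a\to\infty$. For large $a$, any transport cheaper than that of Step 2 would thus satisfy the assumption of Step 1, which is impossible. ∎

From now on, $a$ is fixed so that Lemma 4.1 holds for all choices of $\sigma,\sigma',i,j$.

### 4.2. Interaction of Two Quartets

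We use two travelling leaves. The leaf $s$ moves from site $2$ of $A$ to site $3$ of $B$, and the leaf $s'$ moves from site $3$ of $A$ to site $2$ of $B$.

Call site $2$ *inner* and site $3$ *outer* when the sign of their quartet is $+$. Interchange these names when the sign is $-$. By the symmetry in Proposition 3.4, the quantities $\ell,\ell',\kappa,\kappa'$ depend only on whether the site is inner or outer.

The sequence $(\omega_k)$ is $(1,\sqrt2,\sqrt3,2)$ for an inner site and $(1,\sqrt3,2)$ for an outer site. Formula (2) therefore gives
$$
\ell_{\rm in}-\ell_{\rm out}=(\sqrt2-1)\,c(0)<0,\qquad \ell'_{\rm in}-\ell'_{\rm out}=(\sqrt2-1)\,c(1)>0 .
$$
If $\sigma=\sigma'$, one transport goes from inner to outer and the other from outer to inner. If $\sigma\ne\sigma'$, one goes from inner to inner and the other from outer to outer. The terms $\kappa,\kappa'$ have the same total in both cases. Expanding the squares in Lemma 4.1, we find that the least total cost is
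$$
S_0-J\,\mathbf 1\{\sigma\ne\sigma'\},\qquad J:=-2(\sqrt2-1)^2c(0)c(1)>0,\tag{6}
$$
for a constant $S_0$.

We also need this estimate when the quartets do not follow geodesics. Consider any finite-energy path $z$ of ultrametrics on $A\cup B\cup\{s,s'\}$ with the endpoints prescribed above. Let $\mathcal E_A$, $\mathcal E_B$ and $\mathcal E_{AB}$ be the energies of the coordinates within $A$, within $B$, and between $A$ and $B$. Let $S(z)$ be the energy of the coordinates between $\{s,s'\}$ and $A\cup B$. Put
$$
\Delta(z):=\tfrac13\big(\mathcal E_A+\mathcal E_B+\mathcal E_{AB}-2E_0\big)\ge0 .
$$
Give a quartet the sign $+$ if $z_{12}(1/2)<z_{23}(1/2)$ within it, and the sign $-$ otherwise. Denote these signs by $\sigma_A$ and $\sigma_B$.

**Lemma 4.2.** *For every $\eta>0$ there is $M_0$ such that, for all $M\ge M_0$ and all such paths,*
$$
M\Delta(z)+S(z)\ge S_0-J\,\mathbf 1\{\sigma_A\ne\sigma_B\}-\eta .
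$$

*Proof.* Otherwise there are paths $z^k$ with $\Delta(z^k)\to0$ and
$$
S(z^k)<S_0-J\,\mathbf 1\{\sigma_A\ne\sigma_B\}-\eta .
$$
After passing to a subsequence, the signs do not depend on $k$. Discard the coordinate $z_{ss'}$. All other coordinates are bounded in $H^1[0,1]$, so a further subsequence converges weakly in $H^1$ and uniformly. The ultrametric inequalities on $A\cup B\cup\{s\}$ and $A\cup B\cup\{s'\}$ pass to the limit.

By lower semicontinuity, the limit has $\Delta=0$. It therefore follows one of $\gamma^\pm$ on each quartet and equals $H$ between them. The difference $\gamma^\pm_{23}(1/2)-\gamma^\pm_{12}(1/2)$ is nonzero and has sign $\pm$. Hence the limiting geodesics are $\gamma^{\sigma_A}$ and $\gamma^{\sigma_B}$. Lower semicontinuity of $S$ now contradicts (6). ∎

### 4.3. The Trees Associated with a Graph

Let $G$ be a graph with $\nu$ vertices and $m$ edges, with maximum degree at most three and no isolated vertices. Write $\operatorname{mc}(G)$ for the size of a maximum cut. We use the following known result.

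> There is $\varepsilon_0>0$ such that it is NP-hard to determine $\operatorname{mc}(G)$ within additive error $\varepsilon_0m$ for these graphs (Berman and Karpinski, 1999; see also Alimonti and Kann, 2000).

Orient the edges arbitrarily, and associate a quartet with each vertex. Let $X$ equal $P$ on every quartet and $H$ between different quartets. Define $Y$ in the same way using $Q$.

Place $M$ *stationary* leaves at every site. For each edge $(A,B)$, add the two travelling leaves of Section 4.2. There are $n=4M\nu+2m$ leaves in total. Define $x$ by (1), using $X$, the initial sites of the leaves, and the common height $-a$. Define $y$ likewise, using $Y$ and the final sites. All entries of $x$ and $y$ belong to $\{-a,-5,-4,0,H\}$.

Any $w\in\mathcal U_n$ defines a random cut of $G$. Choose one stationary leaf at each site, uniformly and independently. Give a vertex the sign $+$ if its chosen leaves satisfy $w_{12}<w_{23}$, and the sign $-$ otherwise. Let $\operatorname{cut}(w)$ be the expected number of edges whose ends have different signs. Then $\operatorname{cut}(w)\le\operatorname{mc}(G)$, and $\operatorname{cut}(w)$ is computable in polynomial time from the topology of $w$.

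**Lemma 4.3.** *For every $\eta>0$ there is $M$, independent of $G$, with the following property. Put $\Lambda:=M^2\nu E_0+MmS_0$. Then*
$$
\big|\rho(x,y)^2-\Lambda+MJ\operatorname{mc}(G)\big|\le\eta Mm,\tag{7}
$$
*and every $w\in\mathcal U_n$ satisfies*
$$
MJ\big(\operatorname{mc}(G)-\operatorname{cut}(w)\big)\le2\rho_0(x,w)^2+2\rho_0(w,y)^2-\rho_0(x,y)^2+2\eta Mm .\tag{8}
$$

*Proof.* For an upper bound, choose signs that realize a maximum cut. Let each quartet follow the corresponding geodesic, with distance $H$ between quartets. Keep the stationary leaves at height $-a$, and move each travelling leaf as in Lemma 4.1. Formula (1) defines a path from $x$ to $y$. This path is continuous, because all distances from a travelling leaf equal $H$ when its site changes.

Pairs of stationary leaves contribute $M^2\nu E_0$ to the energy. By (6), pairs of one travelling and one stationary leaf contribute $M(mS_0-J\operatorname{mc}(G))$.

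Two travelling leaves remain at distance $H$ unless their edges share a vertex. There are $O(m)$ pairs whose edges do share a vertex, and their distances have a Lipschitz constant independent of $G$ and $M$. These pairs contribute at most $C_1m$, where $C_1$ is universal. For $M\ge C_1/\eta$, we obtain
$$
\rho(x,y)^2\le\Lambda-MJ\operatorname{mc}(G)+\eta Mm .\tag{9}
$$

Now let $z$ be any finite-energy path from $x$ to $y$. We do not assume that it keeps the stationary leaves of a site together. Choose random representatives of the sites as above. For an edge $e=(A,B)$, restrict $z$ to the eight representatives and the two travelling leaves of $e$. Let $\Delta_e$ and $S_e$ be the resulting quantities from Section 4.2.

Two stationary leaves at different sites are both chosen with probability $M^{-2}$, and a single stationary leaf is chosen with probability $M^{-1}$. Each quartet has energy at least $E_0$ and belongs to at most three edges. Therefore
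$$
\mathcal E(z)\ge M^2\nu E_0+M\,\mathbb E\sum_e\big(M\Delta_e+S_e\big).
$$
For $M\ge M_0$, Lemma 4.2 gives
$$
\mathcal E(z)\ge\Lambda-MJ\operatorname{cut}\big(z(1/2)\big)-\eta Mm .\tag{10}
$$
Together, (9) and (10) prove (7).

To prove (8), add a multiple of $\mathbf 1$ to $w$ so that $\bar w=(\bar x+\bar y)/2$. This changes neither side of (8). Join $x$ to $w$ and $w$ to $y$ by geodesics, each traversed in time $1/2$. The resulting path has energy $2\rho(x,w)^2+2\rho(w,y)^2$. Apply (10) to this path and subtract (9). The terms involving average entries cancel by (P2), which leaves (8). ∎

Fix $\eta:=J\varepsilon_0/8$ and the corresponding $M$. Since $\nu\le2m$, there is a universal integer $C_2$ such that
$$
\rho_0(x,y)^2\le\rho(x,y)^2\le C_2m .\tag{11}
$$

*Proof of Theorem 3.1.* The points $x+a\mathbf 1$ and $y+a\mathbf 1$ lie in $\mathcal T_n$ and have bounded integer entries. They can be built from $G$ in polynomial time, and their distance is $\rho(x,y)$.

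Suppose $\hat\rho$ approximates this distance within a factor $1+\varepsilon$, where $\varepsilon\le1$. By (7) and (11),
$$
\Big|\frac{\Lambda-\hat\rho^2}{MJ}-\operatorname{mc}(G)\Big|\le\Big(\frac{\varepsilon_0}8+\frac{3\varepsilon C_2}{MJ}\Big)m .
$$
For a small universal $\varepsilon$, the right side is less than $\varepsilon_0m/2$. The constants $E_0,S_0,J$ do not depend on $G$. They can be replaced by fixed rational approximations at a further cost of less than $\varepsilon_0m/2$. This proves the first assertion.

For the slice, choose an integer $L$ such that $x^\circ+L\mathbf 1$ and $y^\circ+L\mathbf 1$ have positive entries. By (P1) and (P2), they are joined by a geodesic in $\mathcal T_n$ along which the entries sum to $NL$. After division by $NL$, their distance in $\widetilde{\mathcal T}_n$ is therefore $\rho_0(x,y)/(NL)$. By (P2), approximating $\rho_0(x,y)$ within a factor $1+\varepsilon$ also approximates $\rho(x,y)$ within that factor. ∎

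### 4.4. Means That Do Not Depend on the Loss

For two trees, each endpoint is already a median. To treat every loss at once, we replace each endpoint by two translates.

**Lemma 4.4.** *Let $x,y\in\mathcal U_n$ and $b>0$ satisfy $0<D:=\rho_0(x,y)\le R:=b\sqrt N$. Choose $L$ so that the four points*
$$
x^\circ+(L\pm b)\mathbf 1,\qquad y^\circ+(L\pm b)\mathbf 1
$$
*lie in $\mathcal T_n$, and let $\mu$ be their empirical measure.*

*For every $\phi\in\Phi\cup\{\infty\}$, the $\phi$-means of $\mu$ are exactly the midpoints between $x^\circ+L\mathbf 1$ and $y^\circ+L\mathbf 1$. Moreover, if $w$ is an $\varepsilon$-approximate $\phi$-mean with $\varepsilon\le1$, then*
$$
2\rho_0(x,w)^2+2\rho_0(w,y)^2-D^2\le1600\,\varepsilon R^2 .
$$

*Proof.* Put $\alpha:=\rho_0(x,w)$, $\beta:=\rho_0(w,y)$ and $\zeta:=\sqrt N(\bar w-L)$. By (P2), the distances from $w$ to the four points are
$$
\sqrt{\alpha^2+(\zeta\pm R)^2},\qquad\sqrt{\beta^2+(\zeta\pm R)^2}.
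$$
By Jensen's inequality, $r_\phi(w)$ is at least their average, and the same is clearly true of $r_\infty(w)$. Let $g(t):=\sqrt{t^2+R^2}$. Convexity and the inequality $\alpha+\beta\ge D$ give
$$
r_\phi(w)\ge\tfrac12\big(g(\alpha)+g(\beta)\big)\ge g(D/2).
$$
Equality throughout requires $\alpha=\beta=D/2$ and $\zeta=0$, which describes the midpoints. At a midpoint, all four distances equal $g(D/2)$. This proves the first assertion.

If $w$ is $\varepsilon$-approximate, then
$$
g(\alpha)+g(\beta)-2g(D/2)\le2\varepsilon g(D/2)\le3\varepsilon R .
$$
In particular, $\alpha,\beta\le5R$. On $[0,5R]$ we have $g''\ge1/(133R)$, and also $g'(D/2)\ge D/(266R)$. Taylor's formula at $D/2$ therefore bounds the left side from below by
$$
\frac{D(\alpha+\beta-D)+(\alpha-D/2)^2+(\beta-D/2)^2}{266R}=\frac{2\alpha^2+2\beta^2-D^2}{532R}.
$$
The second assertion follows. ∎

*Proof of Theorem 3.2.* Construct $x$ and $y$ from $G$. Their difference is not a multiple of $\mathbf 1$, so $\rho_0(x,y)>0$. Choose a power of two $b$, possibly with negative exponent, such that
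$$
C_2m\le b^2N\le4C_2m .
$$
By (11), Lemma 4.4 applies, and its four trees are computable in polynomial time.

Let $w$ be an $\varepsilon$-approximate $\phi$-mean for some $\phi\in\Phi\cup\{\infty\}$. Lemma 4.4 and (8) give
$$
0\le\operatorname{mc}(G)-\operatorname{cut}(w)\le\Big(\frac{\varepsilon_0}4+\frac{6400\,\varepsilon C_2}{MJ}\Big)m .
$$
For a small universal $\varepsilon$, the right side is less than $\varepsilon_0m$. Since $\operatorname{cut}(w)$ is computable from the topology of $w$, finding that topology is NP-hard.

For $\phi(t)=t^2$, use the two trees $x^\circ+L\mathbf 1$ and $y^\circ+L\mathbf 1$. An $\varepsilon$-approximate mean $w$ then satisfies
$$
2\rho_0(x,w)^2+2\rho_0(w,y)^2\le(1+\varepsilon)^2\rho_0(x,y)^2 .
$$
The conclusion follows from (8) and (11) in the same way. ∎

## 5. Sharp Comparison with the Ambient Distance

For the upper bound in Theorem 3.3, we estimate the length of a tropical segment. For the lower bound, we make one leaf pass successively through clusters of geometrically increasing size.

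*Proof of Theorem 3.3.* By (P1), the path $\max(x,y-t\mathbf 1)$ lies in $\mathcal T_n$. As $t$ decreases from a large value to zero, it runs from $x$ to $\max(x,y)$ in at most $N$ linear pieces. Let $d_1\ge\dots\ge d_N$ be the entries of $(y-x)_+$. The length of this path is
$$
\int_0^\infty\sqrt{\#\{j:d_j>t\}}\,\mathrm dt=\sum_{j=1}^Nd_j\big(\sqrt j-\sqrt{j-1}\big).
$$
Moreover,
$$
\sum_{j=1}^N\big(\sqrt j-\sqrt{j-1}\big)^2\le1+\tfrac14(1+\log N)\le\tfrac12K_n^2 .
$$
By Cauchy–Schwarz, the length is at most $K_n\|(y-x)_+\|_2/\sqrt2$. Join $\max(x,y)$ to $y$ in the same way. The total length is at most $K_n\|x-y\|_2$.

For the converse, fix an integer $K\ge1$ and put $W:=64K^2$. Take disjoint sets of leaves $G_0,\dots,G_K$ with $|G_k|=W4^k$, and one further leaf $s$. For distinct $u\in G_k$ and $v\in G_l$, set
$$
x_{uv}=y_{uv}=1-2^{-\max(k,l)},\qquad x_{su}=1-2^{-k},\qquad y_{su}=1 .
$$
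These are ultrametrics, and $\|x-y\|_2^2=W(K+1)$.

We claim that every path $z$ from $x$ to $y$ has energy at least $\frac9{64}WK^2$. We may assume $\mathcal E(z)\le WK^2$. By averaging over representatives, there are $u_k\in G_k$ such that
$$
\sum_{k=0}^KW4^k\,\mathcal E(z_{su_k})+\sum_{k=0}^{K-1}W^24^{2k+1}\,\mathcal E(z_{u_ku_{k+1}})\le\mathcal E(z).
$$
Hence $z_{u_ku_{k+1}}$ stays within $2^{-2k-4}$ of its initial value. In particular, $1-z_{u_ku_{k+1}}\ge\frac7{16}2^{-k}$ at all times.

Put $e_k:=1-z_{su_k}$, which runs from $2^{-k}$ to $0$. The ultrametric inequality gives
$$
e_{k+1}\ge\min\big(e_k,\tfrac7{16}2^{-k}\big).
$$
Let $\tau_k$ be the first time at which $e_k=\frac342^{-k}$. At time $\tau_{k+1}$ we have $e_{k+1}=\frac382^{-k}$, so the last display forces $e_k\le\frac382^{-k}$. Thus $\tau_k<\tau_{k+1}$, and $e_k$ falls by at least $\frac382^{-k}$ between these times. It follows that
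$$
\mathcal E(z)\ge\frac{9W}{64}\sum_{k=0}^{K-1}\frac1{\tau_{k+1}-\tau_k}\ge\frac9{64}WK^2 .
$$
Consequently, $\rho(x,y)/\|x-y\|_2\ge3K/(8\sqrt{K+1})$.

The construction uses $O(K^24^K)$ leaves. For large $n$, choose $K$ of order $\log n$, and place the unused leaves at distance $1$ from all others in both trees. For bounded $n$, the assertion follows from $\rho(x,y)\ge\|x-y\|_2$ after decreasing $c$. ∎

**Remark 2.** Theorem 3.3 combines with the usual medoid argument to approximate means. Given $x_1,\dots,x_k$, choose $i$ to minimize $\sum_j\phi(\|x_i-x_j\|_2/2)$. For all $w,l,j$, convexity and the triangle inequality give
$$
2\phi\big(\|x_l-x_j\|_2/2\big)\le\phi(\rho(w,x_l))+\phi(\rho(w,x_j)).
$$
Summing over $j$ and averaging over $l$ yields
$$
\sum_j\phi\Big(\frac{\rho(x_i,x_j)}{2K_n}\Big)\le\min_w\sum_j\phi(\rho(w,x_j)).
$$
For every power loss, this says that $r_\phi(x_i)\le2K_n\min r_\phi$.

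## 6. Other Norms and Other Spaces of Trees

Let $\rho_p$ be the path metric induced on $\mathcal T_n$ by the $\ell^p$ norm. Adding a large common drift to all coordinates makes the $\ell^p$ energy nearly quadratic, and this transfers Theorem 3.1 to other exponents.

**Theorem 6.1.** *For $p\in\{1,\infty\}$, we have $\rho_p(x,y)=\|x-y\|_p$. For every fixed rational $p\in(1,\infty)$, it is NP-hard to compute $\rho_p$ within a factor $1+n^{-4}$, even for polynomially bounded integer entries.*

*Proof.* Each coordinate of the path through $\max(x,y)$ in Section 5 is monotone, which settles $p=1$. For $p=\infty$, put $d:=\|x-y\|_\infty$ and use the path
$$
\max\big\{x-td\mathbf 1,\ y-(1-t)d\mathbf 1,\ 0\big\}.
$$

Now let $1<p<\infty$, and take the instances $x,y\in\mathcal T_n$ from the proof of Theorem 3.1. Put $D:=\rho(x,y)\ge1$. By (11), we can choose an integer $K=O(\sqrt n)$ with $K\ge D$. Fix $\delta\in(0,1)$. For $V>0$, define the convex function
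$$
\Psi(v):=\sum_{i<j}\frac{|V+v_{ij}|^p-V^p-pV^{p-1}v_{ij}}{\binom p2V^{p-2}},\qquad v\in\mathbb R^N .
$$
Let $V$ be a sufficiently large integer multiple of $K$, with the multiplier depending only on $p$ and $\delta$. Taylor's formula gives
$$
(1-\delta)\|v\|_2^2\le\Psi(v)\le(1+\delta)\|v\|_2^2\qquad\text{for }\|v\|_2\le2K .
$$
For $\|v\|_2>2K$, convexity and $\Psi(0)=0$ give $\Psi(v)\ge2(1-\delta)K\|v\|_2$. In both cases,
$$
\Psi(v)\ge(1-\delta)\big(2D\|v\|_2-D^2\big).
$$

Let $\Theta$ be the infimum of $\int_0^1\Psi(\dot z)\,\mathrm dt$ over paths from $x$ to $y$ in $\mathcal U_n$. Integrating the last inequality gives $\Theta\ge(1-\delta)D^2$. Evaluating on a geodesic for $\rho$ gives $\Theta\le(1+\delta)D^2$.

Paths from $x$ to $y+V\mathbf 1$ are exactly those of the form $z(t)+tV\mathbf 1$, and the truncation in (P1) is valid for every $p$. Hence
$$
\rho_p(x,y+V\mathbf 1)^p=NV^p+pV^{p-1}N(\bar y-\bar x)+\binom p2V^{p-2}\,\Theta .
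$$
A relative error $n^{-4}$ in $\rho_p$ causes an error $O(n^{-4}NV^2)=O(1/n)$ in $\Theta$. For small $\delta$ and large $n$, this determines $D$ within the factor of Theorem 3.1. ∎

We next drop the assumption that the trees are equidistant. Let $\mathcal A_n\subset\mathbb R^N$ be the set of leaf-distance vectors of unrooted trees with non-negative edge lengths. These are the pseudometrics satisfying the four-point condition
$$
z_{ij}+z_{kl}\le\max(z_{ik}+z_{jl},\,z_{il}+z_{jk})
$$
(Buneman, 1974). In particular, $\mathcal T_n\subset\mathcal A_n$. Let $\rho_{\mathcal A}$ be the induced Euclidean path metric.

**Theorem 6.2.** *There is $\varepsilon>0$ such that it is NP-hard to compute $\rho_{\mathcal A}$ within a factor $1+\varepsilon$.*

*Proof.* Let $x,y\in\mathcal T_n$ have entries at most $K$. Add $W$ new leaves, at distance $0$ from one another and at distance $K$ from every old leaf. Call the resulting ultrametrics $x'$ and $y'$. By (P1), some geodesic from $x$ to $y$ has all entries in $[0,K]$. Extending it by constant coordinates shows that $\rho_{\mathcal A}(x',y')\le\rho(x,y)$.

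Conversely, let $z$ be a path from $x'$ to $y'$ in $\mathcal A_{n+W}$. Let $E_1$ be the energy of the coordinates between old leaves, and let $E_2$ be the energy of those between old and new leaves. Choose a new leaf $o$ that contributes at most $E_2/W$ to $E_2$. For old leaves $i,j$, form the classical Farris transform
$$
z^o_{ij}:=z_{ij}-z_{io}-z_{jo}+2K .
$$
By the four-point condition, $z^o$ is a path in $\mathcal U_n$, and it runs from $x$ to $y$. Since $\sum_{i<j}(b_i+b_j)^2\le2n\sum_ib_i^2$ for all real numbers $b_i$,
$$
\rho(x,y)\le\sqrt{E_1}+\sqrt{2nE_2/W}\le\sqrt{1+2n/W}\,\sqrt{\mathcal E(z)} .
$$
Thus
$$
\rho_{\mathcal A}(x',y')\le\rho(x,y)\le\sqrt{1+2n/W}\,\rho_{\mathcal A}(x',y').
$$
Take $W$ to be a large constant multiple of $n$, and apply Theorem 3.1. ∎

## 7. Discussion and Open Problems

The strong laws for $\phi$-means and the computations of Aveni, Bladt and Mukherjee (2024) on four taxa are unaffected by our results. What fails, unless P = NP, is polynomial dependence on the number of taxa. Optimizing along a given sequence of cells is a convex problem, so the difficulty lies in choosing the sequence. Our theorems concern the worst case, and they leave room for efficient methods under particular models of gene-tree variation.

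The constant $\varepsilon$ is not explicit, because Lemma 4.2 uses compactness. There is also a gap between this hardness factor and the factor $K_n$. We do not know whether $\rho$ admits a constant-factor approximation. By Theorem 3.3, an algorithm achieving one would need a lower bound stronger than the Euclidean distance.

Finally, the argument does not apply to the $t$-space of Gavryushkin and Drummond (2016), where every internal node has unit weight. There the angles in Proposition 3.4 become $\alpha=\pi/3$ and $\beta=2\pi/3$. Hence $2\alpha+\beta/2=\pi$, and the two geodesics merge into one. Determining the complexity of that space requires a different idea.
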